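# Limits of a Rank-One Mesh Metric in PDE-Constrained Shape Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unpenalized Poisson model problem of Herzog and Loayza-Romero, whose unknowns are the vertices of a planar mesh with $N$ triangles. They proposed steepest descent in a rank-one perturbation of the Euclidean metric, in which the mean triangle quality $\Theta$ has weight $\alpha_1$, combined with early stopping. We study this method as $N\to\infty$, omitting the self-contact term as their experiments do.

Suppose that the quality and area weights are $o(\sqrt N)$, and start from quasi-uniform meshes of a non-stationary Lipschitz domain. For every smooth load, Armijo iterations with vanishing step displacements cannot move the shape while the meshes remain shape regular of size $O(N^{-1/2})$.

Our other results concern the metric with the quality term alone. On an annulus, for $\alpha_1\ge1$, a small fixed decrease of the objective along the gradient flow drives $\Theta$ to the exact order $1+(N/\alpha_1^2)^{1/3}$. The elasticity metric keeps the same meshes regular. Conversely, a weight of order $\sqrt N$ controls $\Theta$ along the flow on all meshes, away from stationarity. Finally, for $\alpha_1=o(N^{1/4})$ we construct a problem in which no stopping time for the flow yields convergence to the optimal state.

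**MSC.** 49Q10, 49M41, 65N50, 65K10

## 1 Introduction

When the vertices of a finite element mesh serve as optimization variables, the metric that turns derivatives into gradients decides how the interior of the mesh follows its boundary. A good metric should do this equally well on coarse and on fine meshes.

Several ways to preserve the mesh are available. They include elasticity metrics [13], restricted deformations [6], $W^{1,\infty}$ descent [4, 5] and explicit quality constraints [3]. Convergence under refinement is studied in [2, 4], with bounds on the deformations.

Herzog and Loayza-Romero [8, 9] use Gordon's construction [7] of complete metrics. Their metric is the identity plus a rank-one matrix, so gradients are very cheap. In the experiments of [9] it gives better meshes than the elasticity metric, even without a penalty in the objective. The authors suggest early stopping as an alternative to penalization.

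Mesh dependence caused by Euclidean inner products is a familiar phenomenon [14], as is the degeneracy of $L^2$ metrics on shape spaces [10]. Neither tells us whether the rank-one term is enough to protect the mesh under refinement. We are not aware of an earlier analysis of this question.

### Our Contributions

We treat the unpenalized problem with exact integration and without the self-contact term.

1. Let the quality and area weights be $o(\sqrt N)$, which includes fixed weights. For all smooth loads and quasi-uniform meshes of non-stationary Lipschitz domains, iterations with vanishing step displacements lose shape regularity or the mesh size $O(N^{-1/2})$ before they make progress (Theorem 3.2).
2. With the quality term alone, $\alpha_1\sim\sqrt N$ is the smallest order that controls $\Theta$ along the gradient flow away from stationarity (Proposition 4.1 and Theorem 4.3). For $1\le\alpha_1\le\sqrt N$, an annulus shows deterioration of the exact order $(N/\alpha_1^2)^{1/3}$. The lower bound also holds for the safeguarded iteration implemented in [9].
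3. With the quality term alone and $\alpha_1=o(N^{1/4})$, early stopping can fail even if the best stopping time is known (Theorem 5.2). We prove this for the flow and for sufficiently small steps.

These results are asymptotic and do not contradict the computations in [9]. The Poisson experiments there use $\alpha_1=10$ and $N\le26588$, so $(N/\alpha_1^2)^{1/3}<7$.

Section 2 recalls the method. Sections 3 to 5 prove the three results, and Section 6 lists what remains open. Two finite element estimates are deferred to Appendix A.

## 2 Model Problem and Steepest Descent Method

Fix a connectivity with $N$ triangles and $N_V\le3N$ vertices. Admissible vertex positions $Q$ form an open set $\mathcal M\subset\mathbb R^{2\times N_V}$, and $\Omega_Q$ denotes the meshed domain. We identify $V\in\mathbb R^{2\times N_V}$ with a piecewise linear vector field. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius product and norm, $\|V\|_\infty$ for the largest column norm, and $I$ for nodal interpolation on the current mesh.

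Let $r$ be a smooth load. Let $y_Q$ and $p_Q$ be the piecewise linear Galerkin solutions of $-\Delta y=r$ and $-\Delta p=1$ on $\Omega_Q$ with zero boundary values, extended by zero. The objective is $j(Q)=\int y_Q\,dx$. Its derivative is
$$
j'(Q)[V]=\int_{\Omega_Q} y_Q\operatorname{div}V+p_Q\operatorname{div}(rV)-\nabla y_Q^{\mathsf T}\big(\operatorname{div}V\,\mathrm{Id}-DV-DV^{\mathsf T}\big)\nabla p_Q\,dx; \tag{2.1}
$$
see [9], where the adjoint state is $-p_Q$. The same formulas with exact solutions define the continuous objective $J(\Omega)$ and its derivative $J'(\Omega)$.

For a triangle $T$ with edge lengths $\ell_0,\ell_1,\ell_2$, put
$$
\frac1{\psi_T}=\frac{\ell_0^2+\ell_1^2+\ell_2^2}{4\sqrt3\,|T|}\ge1,\qquad \Theta(Q)=\frac1N\sum_T\frac1{\psi_T}.
$$
Let $Q^0$ be the initial mesh. The metric of [9] is
$$
\|V\|_g^2=\|V\|_F^2+(\varphi'[V])^2,\qquad 
\varphi=\alpha_1\Theta+\frac{\alpha_2}{|\Omega_Q|}+\frac{\alpha_4}2\|Q-Q^0\|_F^2 .
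$$
The weights are nonnegative and may depend on $N$. The completeness theorem in [9] uses a further term against self-contact of the boundary. Its weight $\alpha_3$ is zero in all experiments there, and it is zero here.

The negative gradient $d$ is characterized by
$$
\langle d,V\rangle+\lambda\,\varphi'[V]=-j'[V]\quad\text{for all }V,\qquad \lambda:=\varphi'[d]. \tag{2.2}
$$
In particular, $\|d\|_g\ge|j'[V]|/\|V\|_g$.

**Definition 2.1.** Fix $\sigma\in(0,1)$. A *run* is a sequence in $\mathcal M$ with $Q^{i+1}=Q^i+s_id^i$ or $Q^{i+1}=\exp_{Q^i}(s_id^i)$, where the step sizes $s_i>0$ satisfy the Armijo condition
$$
j(Q^i)-j(Q^{i+1})\ge\sigma s_i\|d^i\|_g^2. \tag{2.3}
$$
A run is *safeguarded* if it uses the first update and every vertex moves by less than half of its height in each incident triangle. The *flow* is the solution of $\dot Q=d(Q)$, $Q(0)=Q^0$.

The variant favored in [9] produces safeguarded runs. For both updates, $\|Q^{i+1}-Q^i\|_F\le s_i\|d^i\|_g$. Hence
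$$
j(Q^i)-j(Q^{i+1})\ge\sigma\|d^i\|_g\,\|Q^{i+1}-Q^i\|_F. \tag{2.4}
$$
This inequality underlies the Łojasiewicz-type length estimates of [1].

Throughout, $c$ and $C$ are positive constants independent of $N$ and of the weights. We write $X\asymp Y$ for $cY\le X\le CY$.

## 3 Loss of Regularity on General Meshes

Let $\mathcal R_\Lambda$ be the class of meshes with $1/\psi_T\le\Lambda$ and $\operatorname{diam}T\le\Lambda N^{-1/2}$ for all $T$. We consider a sequence of initial meshes with $N\to\infty$ and usually suppress the index $N$.

**Assumption 3.1.** The set $\Omega_0$ is a bounded, connected Lipschitz domain, and $J'(\Omega_0)[\xi]\ne0$ for some $\xi\in C_c^\infty(\mathbb R^2;\mathbb R^2)$. The meshes $Q^0$ are uniformly shape regular, with $\operatorname{diam}T\asymp N^{-1/2}$. There are uniformly bi-Lipschitz bijections $G_N:\overline{\Omega_0}\to\overline{\Omega_{Q^0}}$ converging uniformly to the identity.

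The last condition allows polygonal approximations of curved boundaries. The test problem of [9] starts from the unit disc with
$$r=2.5(x_1+0.4-x_2^2)^2+|x|^2-1.$$
This disc is non-stationary, since the dilation field gives $J'=\frac12\int_{\Omega_0}r\,dx=27\pi/160$.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, that $\alpha_1+\alpha_2=o(\sqrt N)$, and that $\alpha_4\ge0$ is arbitrary. Fix $\Lambda$. For each $N$, let $Q^0,\dots,Q^{i_N}$ be a run contained in $\mathcal R_\Lambda$, and suppose that $\max_i\|Q^{i+1}-Q^i\|_\infty\to0$. Then*
$$
\max_{i\le i_N}\|Q^i-Q^0\|_\infty\to0\qquad\text{and}\qquad j(Q^{i_N})\to J(\Omega_0).
$$

The number $i_N$ of iterations is unrestricted. The condition on the steps holds automatically for safeguarded runs.

For $Q\in\mathcal R_\Lambda$, let $\Phi_Q$ be $G_N$ followed by the piecewise affine map from $Q^0$ to $Q$. These embeddings of $\overline{\Omega_0}$ are uniformly Lipschitz and uniformly quasiconformal.

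We use the following classical fact [15, §21]. A uniform limit of uniformly quasiconformal embeddings of a domain is either constant or a homeomorphism onto an open set $U$. In the second case, each compact subset of $U$ eventually lies in the images.

**Lemma 3.3.** *If $N\to\infty$, $Q\in\mathcal R_\Lambda$ and $\|Q-Q^0\|_\infty\to0$, then $j(Q)\to J(\Omega_0)$ and $j'(Q)[I\xi]\to J'(\Omega_0)[\xi]$.*

*Proof.* We have $\Phi_Q\to\mathrm{id}$ uniformly. The states are bounded in $H^1(\mathbb R^2)$. Any weak limit vanishes outside $\overline{\Omega_0}$ and therefore belongs to $H_0^1(\Omega_0)$.

Interpolants of functions in $C_c^\infty(\Omega_0)$ are eventually admissible test functions, and they converge strongly. Thus the limit is the exact state. Since $\int|\nabla y_Q|^2=\int ry_Q$, the convergence is strong. The same argument applies to $p_Q$, and we pass to the limit in (2.1). ∎

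Consequently, there is $\varepsilon_0\in(0,\frac14\operatorname{diam}\Omega_0)$ such that, for large $N$,
$$
|j'(Q)[I\xi]|\ge c\quad\text{whenever } Q\in\mathcal R_\Lambda,\ \|Q-Q^0\|_\infty\le\varepsilon_0. \tag{3.1}
$$

**Lemma 3.4.** *Let the weights be as in Theorem 3.2, and fix $\varepsilon\in(0,\varepsilon_0]$. For every sequence $Q\in\mathcal R_\Lambda$ with $N\to\infty$ and $\varepsilon/2\le\|Q-Q^0\|_\infty\le\varepsilon$, we have $\sqrt N\,\|d(Q)\|_g\to\infty$.*

*Proof.* It suffices to prove divergence along some subsequence of each such sequence. We may thus assume that $\Phi_Q\to\Phi$ uniformly and that $y_Q\rightharpoonup y$ and $p_Q\rightharpoonup p$ in $H^1$. The map $\Phi$ is neither constant nor the identity. It therefore maps $\Omega_0$ homeomorphically onto an open set $U$. As in Lemma 3.3, $-\Delta y=r$ and $-\Delta p=1$ in $U$.

*Step 1: interior fields have vanishing derivative.* Let $\chi\in C_c^\infty(U)$. Elementwise interpolation gives the superapproximation bound (cf. [11])
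$$\|\chi y_Q-I(\chi y_Q)\|_{H^1}\le C_\chi N^{-1/2}.$$
Testing the state equation with $I(\chi y_Q)$ yields
$$
\int\chi|\nabla y_Q|^2\to\int r\chi y-\int y\nabla y\cdot\nabla\chi=\int\chi|\nabla y|^2 .
$$
Hence $y_Q$, and likewise $p_Q$, converges strongly in $H^1_{\rm loc}(U)$. For $\zeta\in C_c^\infty(U;\mathbb R^2)$, formula (2.1) and integration by parts give
$$
j'(Q)[I\zeta]\to-\int_U\zeta\cdot\big((1+\Delta p)\nabla y+(r+\Delta y)\nabla p\big)\,dx=0. \tag{3.2}
$$

*Step 2: a test field of small norm.* Place mass $1/N$ at the preimage under $G_N$ of each initial vertex. Along a subsequence, these measures converge to a measure $\nu$ comparable to Lebesgue measure on $\Omega_0$. For continuous fields $v$,
$$
\frac{\|Iv\|_F^2}N\to\int|v\circ\Phi|^2d\nu,\qquad
\frac{\langle Q-Q^0,Iv\rangle}N\to L(v):=\int(\Phi-\mathrm{id})\cdot(v\circ\Phi)\,d\nu .
$$
Since $\Phi$ is injective and differs from the identity, we can fix $\zeta\in C_c^\infty(U;\mathbb R^2)$ with $L(\zeta)=1$.

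Given $\eta>0$, choose a cut-off function $\chi\in C_c^\infty(U)$ such that $v=(1-\chi)\xi$ satisfies $\int|v\circ\Phi|^2d\nu\le\eta^2$. Choose $t_N$ such that $V=I(v-t_N\zeta)$ is orthogonal to $Q-Q^0$. Then $t_N\to L(v)=O(\eta)$, so $\|V\|_F\le C\eta\sqrt N$ for large $N$. By (3.1) and (3.2), $|j'[V]|\ge c/2$ for large $N$.

The $\alpha_4$-term of $\varphi'[V]$ vanishes by orthogonality. Shape regularity bounds $DV$ independently of $N$, and $|\Omega_Q|$ is bounded below. Hence
$$|\varphi'[V]|\le C_\eta(\alpha_1+\alpha_2)=o(\sqrt N).$$
It follows that $\liminf\sqrt N\|d\|_g\ge c/\eta$, and $\eta$ was arbitrary. ∎

*Proof of Theorem 3.2.* Suppose that, for some $\varepsilon\in(0,\varepsilon_0]$ and infinitely many $N$, there is a first index $i''$ with $\|Q^{i''}-Q^0\|_\infty>\varepsilon$. Let $i'-1$ be the last earlier index at which this distance is below $\varepsilon/2$.

For large $N$ we have $\|Q^{i''}-Q^{i'}\|_\infty\ge\varepsilon/4$. The two associated maps are uniformly Lipschitz, so a fixed fraction of the vertices has moved by at least $\varepsilon/8$. Thus $\|Q^{i''}-Q^{i'}\|_F\ge c\sqrt N$. By (2.4) and Lemma 3.4,
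$$
j(Q^{i'})-j(Q^{i''})\ge c\sqrt N\min_{i'\le i<i''}\|d^i\|_g\to\infty .
$$
This is impossible, because $j$ is bounded on meshes contained in a fixed ball. The second assertion follows from Lemma 3.3. ∎

## 4 The Critical Weight and the Exact Rate

From now on $\varphi=\alpha\Theta$ with $\alpha=\alpha_1>0$. This is the metric used in the bridge experiment of [9].

### 4.1 A Sufficient Weight

In the spirit of [4], we measure stationarity by
$$
\eta(Q)=\max\{j'(Q)[V]:\ |V|\le1,\ |DV|\le1\text{ on }\Omega_Q\},
$$
where $|DV|$ is the operator norm.

**Proposition 4.1.** *Consider any mesh and any smooth load. If the flow exists on $[0,T]$ and satisfies $\eta(Q(t))\ge\eta_0>0$ there, then*
$$
\Theta(Q(T))\le\Big(\Theta(Q^0)+\frac{\sqrt{N_V}}{4\alpha}\Big)\exp\frac{4\,\big(j(Q^0)-j(Q(T))\big)}{\eta_0}.
$$

*Proof.* Let $V$ attain $\eta(Q)$. The logarithmic derivatives of squared edge lengths and of areas in direction $V$ are at most $2$ in modulus. Hence $|\Theta'[V]|\le4\Theta$, and $\eta_0\le\|d\|_g(\sqrt{N_V}+4\alpha\Theta)$. Therefore
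$$
\alpha|\dot\Theta|\le\|d\|_g\le\eta_0^{-1}\big(\sqrt{N_V}+4\alpha\Theta\big)\|d\|_g^2 .
$$
Since $\frac{d}{dt}j=-\|d\|_g^2$, Gronwall's lemma gives the claim. ∎

For $\alpha\ge c\sqrt N$ this bound is independent of $N$. We now show that no smaller order suffices.

### 4.2 Ring Meshes

Let $n$ be large and put $\theta=\pi/n$. A *ring mesh* has the vertices
$$
\rho_k\,e^{\mathrm i\theta(2l+k)},\qquad 0\le k\le m,\quad0\le l<n.
$$
Each vertex is joined to its two neighbors on its own ring and to the two nearest vertices on each adjacent ring. Layer $k$ lies between rings $k-1$ and $k$. It contains $n$ isosceles triangles with base on the inner ring and $n$ with base on the outer ring. Thus $N=2mn$. The mesh is admissible when $\rho_0>0$ and $\rho_k\cos\theta>\rho_{k-1}$ for all $k$.

We write $u_k=\log(\rho_k/\rho_{k-1})$ and $w_k=\rho_k-\rho_{k-1}$. Admissibility implies $u_k>\theta^2/2$.

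For an annulus $a<|x|<b$, the initial mesh is given by
$$m=\Big\lceil\frac{\log(b/a)}{\sqrt3\,\theta}\Big\rceil,\qquad \rho^0_k=a(b/a)^{k/m}.$$
All its $u_k$ equal one number $u^0\asymp\theta$, and $m\asymp n\asymp\sqrt N$. These meshes are quasi-uniform, and their angles tend to $\pi/3$.

For radial loads, $j$, $\Theta$ and the Frobenius product are invariant under the dihedral symmetry of the mesh. Each vertex lies on a reflection axis. Hence the gradient is radial, with a constant radial component on each ring. The flow and safeguarded runs therefore preserve the ring structure.

The heights of the two kinds of triangles, divided by the heights of equilateral triangles on the same bases, are
$$
A(u)=\frac{e^u-\cos\theta}{\sqrt3\sin\theta},\qquad B(u)=\frac{\cos\theta-e^{-u}}{\sqrt3\sin\theta}.
$$
Their qualities are $(A+A^{-1})/2$ and $(B+B^{-1})/2$. With $K=A^{-1}+B^{-1}$, we obtain
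$$
\Theta=\frac1m\sum_{k=1}^mW(u_k),\qquad W(u)=\frac{\sinh u}{2\sqrt3\sin\theta}+\frac{K(u)}4. \tag{4.1}
$$
The number $K_k=K(u_k)$ measures the compression of layer $k$.

Let $\xi_k$ be the field equal to the position vector on rings $k,\dots,m$ and to zero on the other rings. For $k\ge1$, it changes $u_k$ at unit rate and fixes the other $u_l$. Also $\xi_0=Q$ and $\Theta'[\xi_0]=0$.

When all radii lie in $[\frac12,3]$, differentiation gives $-K'\asymp nK^2$. Thus, for $k\ge1$,
$$
cK_k^2-C\le-\Theta'[\xi_k]\le CK_k^2,\qquad\|\xi_k\|_F^2\le9n(m-k+1). \tag{4.2}
$$

### 4.3 The Exponent One Third

In this subsection $r\equiv1$ and $(a,b)=(1,2)$. Then $j\ge0$, and homogeneity gives $j'[\xi_0]=4j$. The next proposition is proved in Appendix A.

**Proposition 4.2.** *There is $\varepsilon_0>0$ with the following property for large $N$. Every ring mesh with $j(Q)\le j(Q^0)$ and $\|Q-Q^0\|_F\le\varepsilon_0\sqrt N$ has its radii in $[\frac12,3]$ and satisfies*
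$$
j(Q)\ge c,\qquad |j'[\xi_k]|\le C\quad(0\le k\le m),\qquad j'[\xi_k]\ge c\quad(k\ge3m/4).
$$
*Given $\delta>0$, decreasing $\varepsilon_0$ also ensures $j(Q)>j(Q^0)-\delta$ for large $N$.*

**Theorem 4.3.** *Consider the ring meshes of $1<|x|<2$, with $r\equiv1$ and $\varphi=\alpha\Theta$. For each sufficiently small $\delta>0$ there are $c,C,N_0$ such that the following hold for all $N\ge N_0$ and $\alpha\ge1$.*

1. *Every safeguarded run that decreases $j$ by $\delta$ first passes through a mesh with $\Theta\ge c(N/\alpha^2)^{1/3}$. The same holds for the flow.*
2. *The flow decreases $j$ by $\delta$ in finite time, and until then $\Theta\le C\big(1+(N/\alpha^2)^{1/3}\big)$.*
3. *The gradient flow for the elasticity metric of [9], with fixed parameters, decreases $j$ by $\delta$ while staying in $\mathcal R_C$.*

*Proof of (1).* Let $t_i=\sum_{l<i}s_l$. By (2.3), $j\ge0$ and the Cauchy–Schwarz inequality,
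$$
\sum_l s_l\|d^l\|_g^2\le C,\qquad \sum_{l<i}s_l\|d^l\|_F\le C\sqrt{t_i}. \tag{4.3}
$$
Choose $\tau>0$ so small that Proposition 4.2, including its last assertion, applies to all iterates with $t_i\le2\tau N$.

The height of a vertex in a triangle is at most the length of either edge incident to it. The safeguard therefore bounds each displacement by $C\theta$. Testing (2.2) with $\xi_0$ gives $\langle d^i,Q^i\rangle=-4j(Q^i)$, and hence $s_i\le C\theta N$. A run that decreases $j$ by $\delta$ thus has an index $i_*$ with
$$\tau N\le t_{i_*}\le2\tau N.$$
Put $H=\max_{i\le i_*}\Theta(Q^i)\ge1$. Sums over $i$ below range over $i<i_*$, and $\lambda^\pm$ denote the positive and negative parts of $\lambda$.

Test (2.2) with $\xi_k$, where $k\ge3m/4$. Proposition 4.2 and (4.2) give
$$
c\le C\sqrt{n(m-k+1)}\,\|d\|_F+C\alpha\big(K_k^2\lambda^++\lambda^-\big). \tag{4.4}
$$

*Step 1: the negative part of $\lambda$.* If $\lambda<0$, then (4.4) with $k=m$ gives $1\le C(\sqrt n+\alpha)\|d\|_g$. Since $\lambda^-\le\|d\|_g$, we get
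$$
\sum_is_i\lambda_i^-\le C(\sqrt n+\alpha)\sum_is_i\|d^i\|_g^2\le C(\sqrt n+\alpha). \tag{4.5}
$$

*Step 2: the signed sum.* Suppose that step $i$ multiplies $\rho_k$ by $1+z_k$, so that $|z_k|\le C\theta$. Each of $A^{-1}$ and $B^{-1}$ is a constant times a radius divided by a height, and the heights are linear in the radii. If $z$ and $x>-1$ are the relative changes of the radius and the height, then
$$
\frac{1+z}{1+x}-1-(z-x)=\frac{x(x-z)}{1+x}\ge-z^2\qquad(|z|\le\tfrac12).
$$
For the first term of $W$ in (4.1) we use Taylor's formula. Together these give
$$
\Theta(Q^{i+1})-\Theta(Q^i)\ge\frac{s_i\lambda_i}\alpha-\frac Cm\sum_k(n+K_k)(z_{k-1}^2+z_k^2).
$$
Since $K_k\le4mH$, the subtracted term is at most
$$\frac{CH}m\sum_k|z_k|\le\frac{CH\,s_i\|d^i\|_F}{\sqrt N}.$$
Summing over $i$ and using (4.3), we obtain $\sum_is_i\lambda_i\le C\alpha H$. With (4.5), this yields
$$
\sum_is_i|\lambda_i|\le C(\alpha H+\sqrt n). \tag{4.6}
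$$

*Step 3: conclusion.* Fix $\kappa\in(0,\frac14]$. By (4.1), each iterate has a layer $k\ge(1-\kappa)m$ with $K_k\le CH/\kappa$. Use this layer in (4.4), multiply by $s_i$ and sum. By (4.3) and (4.6),
$$
c\,t_{i_*}\le C\sqrt{\kappa N\,t_{i_*}}+C\kappa^{-2}\alpha H^2(\alpha H+\sqrt n).
$$
Taking $\kappa$ to be a small multiple of $\tau$ absorbs the first term on the right. Thus
$$N\le C\alpha H^2(\alpha H+N^{1/4}).$$
Either $H\ge c(N/\alpha^2)^{1/3}$ or $H\ge cN^{3/8}\alpha^{-1/2}$. For $\alpha\ge1$, the second alternative implies the first.

For the flow, replace sums by integrals. Step 2 then reduces to $\lambda=\alpha\dot\Theta$. ∎

*Proof of (2).* Follow the flow as long as $j>j(Q^0)-\delta$ and $\|Q-Q^0\|_F<\varepsilon_0\sqrt N$. Here $\varepsilon_0$ comes from the first part of Proposition 4.2 and does not depend on $\delta$.

Testing with $\xi_0$ gives $\|d\|_g\ge c/\sqrt N$. The duration is therefore at most $C\delta N$, and $\int\|d\|_g\,dt\le C\delta\sqrt N$. For small $\delta$, the flow cannot reach the distance $\varepsilon_0\sqrt N$. Since $\alpha|\dot\Theta|\le\|d\|_g$, it stays in a compact set of ring meshes. Hence it attains the decrease $\delta$.

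Consider the field $V=\sum_{k\ge1}(u_k-u^0)\xi_k$. Since $\sum_k|u_k-u^0|\le C$, we have $\|V\|_F\le C\sqrt N$ and $|j'[V]|\le C$.

If $K_k$ exceeds a suitable constant, then $u_k\le u^0/2$. By (4.2), such a layer contributes at least $cK_k^2/m$ to $\Theta'[V]$. All other layers together contribute at least $-C$. Moreover, $\Theta\le C+\frac1{4m}\sum_kK_k$. The Cauchy–Schwarz inequality now gives
$$
\Theta'[V]\ge c\Theta^2-C.
$$
Whenever $\Theta$ exceeds a suitable constant, (2.2) therefore implies
$$
\alpha^2\Theta^2|\dot\Theta|\le C+C\sqrt N\|d\|_F .
$$
Integration gives $\Theta^3\le C+CN/\alpha^2$. ∎

*Proof of (3).* The elasticity metric satisfies
$$\|V\|_{\rm el}^2\asymp\int|DV+DV^{\mathsf T}|^2+|V|^2,$$
also on each triangle separately, and it has the same symmetry as before. Follow its flow while Proposition 4.2 applies and $u^0/2\le u_k\le2u^0$.

Let $V=\sum_{k\ge0}e_k\xi_k$ and $v_k=e_0+\dots+e_k$. On layer $k$ we have $V=v_{k-1}\xi_0+e_k\xi_k$. In the frame of the symmetry axis of a triangle of this layer, $D\xi_k$ is diagonal. Its radial entry is $\asymp1/\theta$, and its tangential entry is $0$ or $1$. Consequently,
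$$
\|V\|_{\rm el}^2\asymp\sum_{k\ge1}\big(\theta v_{k-1}^2+e_k^2/\theta\big),\qquad\text{and so}\qquad\sum_{k\ge0}|e_k|\le C\|V\|_{\rm el}.
$$
By Proposition 4.2, $|j'[V]|\le C\|V\|_{\rm el}$.

Now let $V$ be the negative gradient. Then $\|V\|_{\rm el}\le C$ and $|v_k|\le C$. In the equation $(V,\xi_k)_{\rm el}=-j'[\xi_k]$ with $k\ge1$, the part $e_k\xi_k$ on layer $k$ contributes $e_k$ times a factor of at least $c/\theta$. All other terms are bounded. Hence $|\dot u_k|=|e_k|\le C\theta$.

Our assumptions thus persist for a time independent of $N$. During this time, $j$ decreases at a rate of at least $(4j)^2/\|\xi_0\|_{\rm el}^2\ge c$. ∎

Along the flow in part (2), we have $\eta(Q)\ge j'[\xi_0/3]\ge c$. Hence Proposition 4.1 has no $N$-independent counterpart for weights $1\le\alpha=o(\sqrt N)$.

## 5 Failure of Early Stopping

Theorem 3.2 leaves open whether an iterate with a poor mesh might still approximate the continuous solution. We now exclude this in an example.

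Put $y^*=-(|x|-1)^2(2-|x|)^2$ on $\Omega^*=\{1<|x|<2\}$, and $y^*=0$ elsewhere. The limit of $-\Delta y^*$ from inside equals $2$ on both boundary circles. We can therefore choose a smooth radial load with $r=-\Delta y^*$ on $\Omega^*$ and $r>0$ elsewhere.

Then $y^*\le0$ and $-\Delta y^*\le r$ in $\mathbb R^2$. By the maximum principle, the exact state of every bounded open set is at least $y^*$. Thus $\Omega^*$ is globally optimal, and $y^*$ is the only optimal state. Write $J^*=\int y^*$.

For $z=(a,b)$, let $J(z)$ be the exact objective on $a<|x|<b$. Let $y_z$ and $p_z$ be the exact solutions there, as functions of the radius. Put $z^*=(1,2)$. For a ring mesh, set
$$z=(\rho_0,\rho_m),\qquad E=j-J(z).$$
The next proposition is proved in Appendix A.

**Proposition 5.1.** *We have $\nabla J(z^*)=0$ and $\nabla^2J(z^*)=\operatorname{diag}(\gamma_1,\gamma_2)$ with $\gamma_1,\gamma_2>0$. For large $N$, all ring meshes with $z$ near $z^*$ satisfy*
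$$
E=-\frac\pi6\sum_k\rho_k\,y_z''(\rho_k)\,p_z''(\rho_k)\,w_k^3+O\Big(\theta^2+\sum_kw_k^4+\sum_k\frac{\theta^4}{w_k}\Big). \tag{5.1}
$$
*If also $w_1,w_m\ge c\theta$, then $|\partial_zE|\le C(\theta+\max_kw_k^2)$.*

**Theorem 5.2.** *Take the load above and $\varphi=\alpha\Theta$ with $0<\alpha=o(N^{1/4})$. Fix a sufficiently small $\delta>0$, and start from the ring meshes of $1+\delta<|x|<2-\delta$. For all large $N$, the flow satisfies*
$$
\|y_{Q(t)}-y^*\|_{L^1(\mathbb R^2)}\ge c\,\delta^3
$$
*throughout its interval of existence. The same holds for all iterates of every run whose step sizes lie below a threshold depending on $N$.*

*Proof.* Constants in this proof do not depend on $\delta$. We first fix $\delta$ and then take $N$ large.

Use the radii as coordinates and measure time in units of $n$. The flow becomes
$$
\dot\rho=-\nabla j-\mu\beta,\qquad\mu=\beta\cdot\dot\rho,\qquad\beta=\epsilon\nabla\Theta,\qquad\epsilon=\alpha/\sqrt n\to0 .
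$$
Split $\rho$ into $z$ and the vector $\hat\rho$ of interior radii, and split $\beta$ into $\beta_z$ and $\hat\beta$ accordingly. Define
$$
\bar z(t)=z^*+\delta\big(e^{-\gamma_1t},-e^{-\gamma_2t}\big),\qquad
\omega(t)=\theta+\delta\min\{t,1\},\qquad
T=\frac{\log(1/\delta)}{\min\{\gamma_1,\gamma_2\}} .
$$
For small $\delta$ we have $T\ge1$, so $\delta t\le T\omega(t)$ on $[0,T]$. Let $D(t)=|\hat\rho(t)-\hat\rho(0)|$, in the Euclidean norm.

*Step 1: the interior rings stay behind.* We claim that, on $[0,T]$,
$$
|z-\bar z|+D\le\delta^{1/4}\omega. \tag{5.2}
$$
The inequality is strict at $t=0$. Assume that it holds up to time $t$. Then $w_1,w_m\asymp\omega$, all $w_k$ are at most $C\omega$, and
$$
\sum_{1<k<m}w_k^3\le C(\theta^2+D^3). \tag{5.3}
$$
At most $CD^2/\theta^2$ interior layers have lost half of their width, and every layer has $w_k\ge c\theta^2$. Therefore
$$\sum_k\frac{\theta^4}{w_k}\le C\big(\theta^2+\min\{D^2,\theta\}\big)\le C\sqrt\theta\,\omega.$$
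For large $N$, Proposition 5.1 and (4.2) give
$$
|E|\le C\delta^2\omega,\qquad|\partial_zE|\le C\delta^2,\qquad|\beta_z|\le C\epsilon .
$$
Since $|z(t)-z(0)|\le C\omega$, it follows that
$$\int_0^t\big(|\dot\rho|^2+\mu^2\big)=j(Q^0)-j(Q(t))\le C\omega.$$
In particular, for large $N$,
$$
\int_0^t\epsilon|\mu|\le C\epsilon\sqrt{t\omega}\le C\epsilon\sqrt{T/\delta}\;\omega\le\delta\omega .
$$

The boundary radii satisfy
$$\dot z=-\nabla^2J(z^*)(z-z^*)+O(\delta^2+\epsilon|\mu|).$$
Variation of constants and direct integration yield
$$
|z-\bar z|\le C\delta\omega,\qquad\int_0^t|\dot z|\le CT\omega. \tag{5.4}
$$

For the interior radii, we use $\partial_{\hat\rho}j=\partial_{\hat\rho}E$ to obtain
$$
|\dot{\hat\rho}|^2=-\dot E+\partial_zE\cdot\dot z-\mu^2+\mu\,\beta_z\cdot\dot z
\le-\dot E+C\delta^2|\dot z|+C\epsilon^2|\dot z|^2 .
$$
Thus $\int_0^t|\dot{\hat\rho}|^2\le CT\delta^2\omega$, and hence
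$$D^2\le CtT\delta^2\omega\le CT^2\delta\,\omega^2.$$

For small $\delta$, this bound and (5.4) improve (5.2) by a factor of two. The flow cannot cease to exist meanwhile, because the radii stay in $[\frac12,3]$ and $\epsilon\dot\Theta=\mu$ is integrable. This proves the claim.

*Step 2: times up to $T$.* By (5.2), $\rho_{m-1}\le2-\delta/2$. On any ray from the origin, the interval $2-\delta/2<|x|<2$ therefore splits into at most three intervals on which $y_Q$ is affine. Along the ray, $(y^*)''\le-1$ there. The $L^1$ error on the longest of these intervals is at least $c\delta^3$. Integrating over the rays proves the bound for $t\le T$.

*Step 3: later times.* By (5.4), $|z(T)-z^*|\le C\delta^2$. Hence $J(z(T))\le J^*+C\delta^4$.

The function $p_z$ has the form $-\rho^2/4+c_1\log\rho+c_2$ with $c_1>0$, so $p_z''\le-\frac12$. Also $y_z''\le-1$ near both boundary circles. At time $T$, the two boundary layers thus contribute at most $-c\delta^3$ to (5.1). By (5.2) and (5.3), all remaining terms are $O(\delta^{15/4})$ for large $N$. Therefore
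$$
j(Q(T))\le J^*-c\delta^3 .
$$
The objective never increases, so $\|y_Q-y^*\|_{L^1}\ge J^*-j(Q)\ge c\delta^3$ at all later times.

Finally, for fixed $N$ both updates are consistent one-step methods for the flow. With sufficiently small steps, a run follows the flow up to time $T$ to any prescribed accuracy. Afterwards, (2.3) keeps its objective below $J^*-c\delta^3/2$. ∎

## 6 Conclusions and Outlook

The function $\Theta$ is normalized so that uniform refinement does not change it. The Euclidean part of the metric is not normalized: on smooth fields its quadratic form grows like $N$. This imbalance limits what the rank-one term can achieve with fixed weights. Choosing $\alpha_1$ of order $\sqrt N$ restores control of the mean quality along the flow, away from stationarity, and keeps the rank-one structure.

Three questions remain open. We have not shown that this weight controls the worst triangle. We have not extended Theorem 5.2 to all safeguarded runs or to all weights $o(\sqrt N)$. Finally, Theorems 4.3 and 5.2 use exact symmetry, and the sharp rate on unstructured meshes is unknown. None of our results concerns the penalized problem of [9].

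## Appendix A: Proofs of Propositions 4.2 and 5.1

We first solve the finite element equations on a ring mesh. A function with ring values $v_k$ has Dirichlet energy $\sum_k(v_k-v_{k-1})^2/R_k$, where $R_k=R(u_k)$ and
$$
R(u)=\frac{\sqrt3}{nK(u)}=\frac1{n\sin\theta}\Big(\cos\theta\tanh\frac u2-\frac{(1-\cos\theta)^2}{2\sinh u}\Big). \tag{A.1}
$$
Since $u>\theta^2/2$, we have $R=\frac1\pi\tanh\frac u2+O(\theta^2)$. For bounded $u$, the relation $-K'\asymp nK^2$ gives $R'\asymp1$.

Let $\chi_k$ be the piecewise linear function equal to one in the hole and on rings $0,\dots,k-1$, and equal to zero on the other rings and outside. For $f\in\{r,1\}$, put
$$
M^f_k=\int f\chi_k\,dx,\qquad \bar M^f=\frac{\sum_kR_kM_k^f}{\sum_kR_k},\qquad M^f(\rho)=\int_{|x|<\rho}f\,dx .
$$
The discrete solutions are constant on rings. Testing with $\chi_{k+1}-\chi_k$ gives $y_k-y_{k-1}=R_k(\bar M^r-M_k^r)$, and similarly for $p$. Since $j=\int\nabla y_Q\cdot\nabla p_Q$,
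$$
j=\sum_kR_k(M_k^r-\bar M^r)(M_k^1-\bar M^1). \tag{A.2}
$$
The exact value $J(a,b)$ is given by the same formula, with $M^f(\rho)$ in place of $M^f_k$ and $\int_a^b(\cdot)\frac{d\rho}{2\pi\rho}$ in place of $\sum_kR_k(\cdot)$. With the corresponding continuous means, $2\pi\rho\,y_z'=\bar M^r-M^r$ and $2\pi\rho\,p_z'=\bar M^1-M^1$.

There are $2\pi/\theta$ congruent sectors between consecutive symmetry axes. In each, the support of $\chi_k$ consists of three triangles on which $\chi_k$ is affine with vertex values $0$ or $1$. Their vertices depend smoothly on $(\rho_{k-1},\rho_k,\theta)$, and their areas contain the factor $\sin\theta$. Hence $M_k^f$ is a smooth function of these three variables, and by reflection it is even in $\theta$. Letting $\theta\to0$ identifies its leading term:
$$
M_k^f=\frac1{w_k}\int_{\rho_{k-1}}^{\rho_k}M^f(\rho)\,d\rho+O(\theta^2). \tag{A.3}
$$
For radii in $[\frac12,3]$, this error bound also holds for first derivatives with respect to the radii.

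### Proof of Proposition 4.2

Here $r\equiv1$, so we drop the superscripts. Arguing by contradiction, it suffices to study sequences of ring meshes with $N\to\infty$, $\|Q-Q^0\|_F=o(\sqrt N)$ and $j(Q)\le j(Q^0)$. We show that they eventually satisfy the stated bounds, with constants independent of the sequence, and that $j(Q)-j(Q^0)\to0$.

The radii increase with $k$. Hence $\rho_k-\rho_k^0\to0$ uniformly for $\kappa_N\le k/m\le1-\kappa_N$, provided that $\kappa_N\to0$ slowly enough. Call the layers between these rings *central*. By (A.1) and (A.3), their contribution to (A.2) is
$$
J(1,2)+\frac{\log2}{2\pi}(\bar M-M_*)^2+o(1)(1+\bar M^2),\qquad M_*=\frac{3\pi}{2\log2}.
$$
The other layers contribute nonnegative terms, and $j(Q)\le j(Q^0)\to J(1,2)$. Consequently, $j(Q)\to J(1,2)$, $\bar M\to M_*$, and the contribution of the non-central layers tends to zero.

The numbers $M_k$ increase with $k$, and $\pi<M_*<2^{3/2}\pi$. Thus $|M_k-\bar M|\ge c$ on all non-central layers and for all $k\ge3m/4$. The sum of $R_k$ over the non-central layers therefore tends to zero. By (A.1), so does the sum of their $u_k$. Hence $\rho_0\to1$ and $\rho_m\to2$.

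With $L_l=M_{l+1}-M_l$, we have
$$j=\max_{v_0=v_m=0}\Big(2\sum_lL_lv_l-\sum_l\frac{(v_l-v_{l-1})^2}{R_l}\Big).$$
Differentiation gives, for $k\ge1$,
$$
j'[\xi_k]=R'(u_k)(M_k-\bar M)^2+2\sum_ly_l\,L_l'[\xi_k].
$$
The increments $y_l-y_{l-1}=R_l(\bar M-M_l)$ change sign only from positive to negative, so $0\le y_l\le C$. No triangle loses area in direction $\xi_k$. Hence $L_l'[\xi_k]\ge0$, and $\sum_lL_l'[\xi_k]$ is at most the derivative of the total area. The second term therefore lies in $[0,C]$. The remaining bounds follow from $R'\asymp1$ and $j'[\xi_0]=4j$. ∎

### Proof of Proposition 5.1

Differentiating the continuous version of (A.2) gives
$$\partial_aJ=-2\pi a\,y_z'(a)p_z'(a),\qquad \partial_bJ=2\pi b\,y_z'(b)p_z'(b).$$
At $z^*$ we have $y_z'(1)=y_z'(2)=0$. Hence $\nabla J$ vanishes there, and so does the gradient of the continuous mean $\bar M^r$. The function $y_z'$ depends on $z$ only through this mean. The Hessian is therefore diagonal, with
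$$\gamma_1=4\pi p_{z^*}'(1)>0,\qquad\gamma_2=-8\pi p_{z^*}'(2)>0.$$

Write (A.2) as $j=F(S)$, where $F(S)=S_3-S_1S_2/S_0$ and
$$
S=\sum_kR_k\,\big(1,\ M_k^r,\ M_k^1,\ M_k^rM_k^1\big).
$$
Then $J(z)=F(S^{\rm ex})$, where $S^{\rm ex}$ is the corresponding vector of integrals. Both $S_0$ and $S_0^{\rm ex}$ are bounded below by a positive constant.

In each summand, replace $R_k$ by $w_k/(\pi(\rho_{k-1}+\rho_k))$ and $M^f_k$ by the mean in (A.3). This changes the summand by $O(\theta^2w_k+\theta^4/w_k)$ and its first derivatives by $O(\theta^2+\theta^4/w_k^2)$.

Consider the difference between the modified summand and the exact integral over $[\rho_{k-1},\rho_k]$. It is smooth, antisymmetric in the two radii, and vanishes to first order when they coincide. It is thus $w_k^3$ times a smooth function. It follows that
$$
|S-S^{\rm ex}|\le C\Big(\theta^2+\sum_kw_k^3+\sum_k\frac{\theta^4}{w_k}\Big)\le C\big(\theta+\max_kw_k^2\big).
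$$
Only layers $1$ and $m$ depend on $z$. If $w_1,w_m\ge c\theta$, then
$$|\partial_z(S-S^{\rm ex})|\le C(\theta^2+w_1^2+w_m^2).$$
These two estimates give the bound on $\partial_zE$.

For (5.1), linearize $F$ at $S^{\rm ex}$. The quadratic remainder fits into the stated error because $(\sum w_k^3)^2\le C\sum w_k^4$. Let $\nu_k$ be the measure $2\pi\rho\,d\rho$ on $[\rho_{k-1},\rho_k]$. In the linear term, the modified summand of layer $k$ contributes
$$
\frac{\int y_z'\,d\nu_k\int p_z'\,d\nu_k}{\int d\nu_k}-\int y_z'p_z'\,d\nu_k
=-\frac{2\pi\rho_k}{12}\,y_z''(\rho_k)\,p_z''(\rho_k)\,w_k^3+O(w_k^4).
$$
Summing over $k$ proves (5.1). ∎
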